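# Spurious equilibria and the size of remedial models for multi-leader-follower games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima replace the followers' complementarity conditions in a multi-leader-follower game by polyhedral surrogates, and so obtain remedial models that have equilibria. We ask how large such a model must be if none of its equilibria is to be spurious. For infinitely many $m$, we construct a two-leader game of size polynomial in $m$, with $m$ complementarity conditions, a unique follower response, and a unique equilibrium. Every model of this game that is covered by their existence theorem and has fewer than $2^{m-O(m/\log m)}$ inequalities has an equilibrium at which the leaders forecast nearly opposite extremes of a follower's range. This holds even if the model uses auxiliary variables and is tailored to the game. Enumerating the $2^m$ complementary pieces leaves only the true equilibrium, so the exponent is sharp. The proof also gives explicit polytopes with $N$ vertices, dimension $O(\log^4 N)$, and extension complexity $N^{1-o(1)}$. For a variant of the games, a theorem of Lee, Raghavendra and Steurer yields the lower bound $2^{\Omega(m)}$ for semidefinite relaxed models.

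**Keywords:** Leader-follower games, remedial models, generalized Nash equilibrium, complementarity constraints, extended formulations

## 1 Introduction

A leader who anticipates an equilibrium of followers solves a nonconvex problem, and a game among several such leaders need not have an equilibrium. Pang and Fukushima [15] proposed to replace the followers' complementarity conditions, in each leader's problem, by polyhedral constraints. Their Theorem 5 shows that the resulting *remedial model* has an equilibrium when the leaders' objectives are convex and the surrogate response sets are nonempty and bounded. They also observed that the leaders may then hold incompatible forecasts of the followers' behavior, and they suggested that a careful choice of model avoids this defect. Our purpose is to determine what such a choice can cost within the scope of their theorem.

Later work has addressed convexification and computation. Harks and Schwarz [9] relate nonconvex generalized Nash games to their convexifications. Kapron and Samieefar [11] prove that finding an approximate remedial equilibrium is PPAD-complete. Carvalho et al. [6] prove that deciding equilibrium existence among Stackelberg leaders is $\Sigma_2^p$-hard, and they compute equilibria with the disjunctive hull of Balas [1]. For $m$ complementarity conditions, this hull is assembled from up to $2^m$ pieces. These results do not say whether a designer with unlimited computing power could write down a much smaller model whose equilibria are all reliable.

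We show that, in the worst case, the designer saves at most a factor $2^{o(m)}$ (Theorem 8). The bound needs no complexity-theoretic hypothesis. It holds for games that are themselves easy: the equilibrium is unique, and three best responses reach it from any starting point. For any *fixed* strategy of the rival, one inequality makes the nonconvex leader's relaxation exact. Yet every relaxed polyhedral model with $2^{(1-\varepsilon)m}$ inequalities has a multitude of spurious equilibria, for fixed $\varepsilon>0$ and large $m$.

The sharp exponent requires a new bound for extended formulations. Building on Yannakakis [18], Fiorini et al. [7] proved an exponential bound for the correlation polytope, and Braun et al. [3] treated approximate formulations. For that polytope, which has $N=2^m$ vertices, the bound of Kaibel and Weltge [10] is $1.5^m\approx N^{0.585}$. Lifting theorems such as [12] also lose a constant factor in the exponent. Kwan, Sauermann and Zhao [13] reach $N^{1-o(1)}$ in dimension $N^{o(1)}$, which does not suffice for games of size polynomial in $m$. We reach $N^{1-o(1)}$ in dimension $O(\log^4N)$, in a form that tolerates approximation and applies to almost every inequality of an explicit family (Theorem 6 and Corollary 7). We know of no earlier bound of this strength in polylogarithmic dimension.

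Several ingredients are borrowed. Our matrix is a lopsided version of unique disjointness, related to the problem studied by Pătraşcu [16]. Bounding rectangles by entropy goes back to Razborov [17], and information arguments for extended formulations to [4, 5]. The conditioning in Lemma 5 is the one used for direct sums in [2]. Our semidefinite bound (Theorem 9) takes its matrix estimate from [14].

## 2 Remedial models and their size

Two leaders choose $x^{\rm I}\in X^{\rm I}$ and $x^{\rm II}\in X^{\rm II}$, where both sets are polytopes. Write $x=(x^{\rm I},x^{\rm II})$ and $X=X^{\rm I}\times X^{\rm II}$. Each of $m$ followers chooses a scalar $y_\nu\ge0$ to minimize $\frac12y_\nu^2-\eta_\nu(x,y^{-\nu})\,y_\nu$, where $\eta_\nu$ is affine. This is a special case of [15, Subsection 4.1]. The followers' equilibrium conditions are

$$0\le y_\nu\ \perp\ y_\nu-\eta_\nu(x,y^{-\nu})\ge0\qquad\text{for all }\nu. \tag{1}$$

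All our games have the following property.

**Uniqueness assumption.** For each $x\in X$, system (1) has exactly one solution $\bar y(x)$, and $\bar y$ is continuous.

Let $\Gamma$ be the graph of $\bar y$. Let $\Gamma^0$ be the set of $(x,y)$ with $x\in X$ that satisfy the inequalities in (1), without orthogonality. Given sets $Z^{\rm I},Z^{\rm II}\subseteq\Gamma^0$, leader I takes $x^{\rm II}$ as fixed and chooses $(x^{\rm I},y^{\rm I})$ to

$$\text{minimize }\ \varphi_{\rm I}(x,y^{\rm I})\quad\text{subject to }\ (x,y^{\rm I})\in Z^{\rm I}. \tag{2}$$

Leader II chooses $(x^{\rm II},y^{\rm II})$ likewise, using $\varphi_{\rm II}$ and $Z^{\rm II}$. A simultaneous solution of the two problems is a *remedial equilibrium*. When $Z^{\rm I}=Z^{\rm II}=\Gamma$, it is an *L/F Nash equilibrium* of the original game.

We call $(Z^{\rm I},Z^{\rm II})$ a *relaxed model* if both sets are compact and convex and contain $\Gamma$. The model is *polyhedral* if both are polytopes. Every model covered by [15, Theorem 5] is of this kind. Indeed, its response set at $x$ is nonempty and either contains or is contained in $\{\bar y(x)\}$, so it contains $\bar y(x)$ in both cases.

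The *size*, or extension complexity, of a polyhedron is the least $r$ for which it is an affine image of a set defined by $r$ linear inequalities and any number of linear equations. The size of a polyhedral model is the size of $Z^{\rm I}$. Thus auxiliary variables, equations, and all of leader II's constraints are free of charge. The inequalities may involve both leaders' strategies and may have arbitrary real coefficients.

The tightest relaxed model is the *hull model* $Z^{\rm I}=Z^{\rm II}=\operatorname{conv}\Gamma$. If $X$ is given by $n$ inequalities, then $\Gamma$ is a union of at most $2^m$ polytopes with $n+m$ inequalities each. By Balas's formulation [1], the hull model has size at most $2^m(n+m+1)$.

## 3 A family of two-leader games

Logarithms are to base 2. Fix integers $d\ge2$, $h\ge1$, and $1\le k\le d-1$, and put

$$q=2^h,\quad m=d(h+1)+1,\quad \delta=\frac1{14h},\quad C=70h,\quad L=70m^2. \tag{3}$$

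Then $C\delta=5$ and $Cd^2\le L/4$. A *label* is an element $\beta=(j,\sigma)$ of $\mathcal B=\{1,\dots,q\}\times\{0,1\}$. We encode the labels bijectively by strings of $h+1$ bits.

In the game $G(d,h,k)$ below, leader I spreads a mass $s$ over the labels in each of $d$ blocks. The followers detect whether each block uses a single label. Leader II selects the cost coefficients.

### 3.1 The game

Leader II chooses $x^{\rm II}=c\in X^{\rm II}=[0,2]^{d\times q}$. Leader I chooses $x^{\rm I}=(s,p,z)$ with $s\in[0,1]$, $z\in X^{\rm II}$, and $p\ge0$. The vector $p$ has components $p_{i\beta}$ for $1\le i\le d$ and $p_{i\beta,i'\beta'}$ for $1\le i<i'\le d$, subject to

$$\sum_\beta p_{i\beta}=s,\qquad \sum_{\beta'}p_{i\beta,i'\beta'}=p_{i\beta},\qquad \sum_{\beta}p_{i\beta,i'\beta'}=p_{i'\beta'}. \tag{4}$$

For $b\in\mathcal B^d$, let $p^b$ be the zero-one solution of (4) with $s=1$ that selects label $b_i$ in block $i$.

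For $1\le l\le h+1$, let $\xi_{il}$ be the sum of $p_{i\beta}$ over the labels whose $l$th bit is 1. Define

$$f_i=\sum_l\min(\xi_{il},\,s-\xi_{il}),\qquad f=\sum_i f_i.$$

There is one follower for each pair $(i,l)$ and one further follower, indexed by $0$, with

$$\eta_{il}=2\xi_{il}-s,\qquad \eta_0=1-L\sum_{i,l}(\xi_{il}-y_{il}).$$

Their unique response depends only on $x^{\rm I}$:

$$\bar y_{il}=\max(0,\,2\xi_{il}-s),\qquad \bar y_0=\max(0,\,1-Lf)\in[0,1]. \tag{5}$$

For $\beta=(j,\sigma)$, let $e_{i\beta}=|\min(1,c_{ij})-\sigma|\in[0,1]$, and set

$$Q(c;s,p)=\frac{k(k+1)}2\,s-k\sum_{i,\beta}e_{i\beta}\,p_{i\beta}+\sum_{i<i'}\sum_{\beta,\beta'}e_{i\beta}\,e_{i'\beta'}\,p_{i\beta,i'\beta'}.$$

The leaders' objectives are

$$\begin{aligned}
\varphi_{\rm I}&=C\,Q(c;s,p)+s+L(1-y_0)+L^2(1-y_0)^2+4L\|z-c\|^2,\\
\varphi_{\rm II}&=y_0+\|c-g(x^{\rm I})\|^2,
\end{aligned} \tag{6}$$

where the norm is Euclidean and $g_{ij}(x^{\rm I})=\min\{1,\ Ls,\ \max(0,3z_{ij}-1)\}$.

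Both objectives are continuous. Each is a convex quadratic function of $y$ and its owner's strategy, so the game meets the requirements of [15, Theorem 5]. It has $O(d^2q^2)$ variables and constraints.

For $a\in\{0,1\}^{d\times q}$ and $b\in\mathcal B^d$ with $b_i=(j_i,\sigma_i)$, say that block $i$ is a *mismatch* if $a_{ij_i}\ne\sigma_i$. If $w=w(a,b)$ is the number of mismatches, then

$$Q(a;1,p^b)=\tfrac12(w-k)(w-k-1). \tag{7}$$

**Lemma 1** Throughout $X$, we have $C\,Q(c;s,p)\ge-\frac L4\min(s,f)$.

*Proof.* Only the middle term of $Q$ can be negative, so $Q\ge-kds\ge-d^2s$.

The quantity $Q(c;1,p^b)$ is a multilinear function of $(e_{ib_i})_i\in[0,1]^d$. By (7) it is nonnegative at the vertices of this cube, and hence on the whole cube.

Choose $b_i$ to have $l$th bit 1 exactly when $\xi_{il}\ge s/2$. In block $i$, the labels that differ from $b_i$ in bit $l$ carry mass $\min(\xi_{il},s-\xi_{il})$. So the labels other than $b_i$ carry mass at most $f_i$. By (4), the pairs other than $(b_i,b_{i'})$ carry mass at most $f_i+f_{i'}$. Since all $e_{i\beta}$ lie in $[0,1]$,

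$$Q(c;s,p)\ge s\,Q(c;1,p^b)-kf-(d-1)f\ge-d^2f.$$

The claim follows from $Cd^2\le L/4$. □

**Proposition 2** The game $G(d,h,k)$ has the following properties.

(a) In the original game and in every relaxed model, leader II's optimal solutions are exactly its feasible points with $c=g(x^{\rm I})$ and $y_0^{\rm II}=\bar y_0$. Such points exist.

(b) The unique L/F Nash equilibrium is $x=0$.

(c) The unique equilibrium of the hull model is $x=0$, with $y^{\rm I}=y^{\rm II}=\bar y(0)$.

*Proof.* Every point of $\Gamma^0$ satisfies $y_{il}\ge\bar y_{il}$. Since $\eta_0$ is increasing in each $y_{il}$, it also satisfies $y_0\ge\bar y_0$. The true response is available to leader II for every $c$ and does not depend on $c$. This proves (a).

Fix $\hat c\in X^{\rm II}$. On $\Gamma$ we have $1-y_0=\min(1,Lf)\ge\min(s,f)$. By Lemma 1, the linear inequality

$$C\,Q(\hat c;s,p)+L(1-y_0)\ge0 \tag{8}$$

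holds on $\Gamma$, and therefore on $\operatorname{conv}\Gamma$. On either set, at $c=\hat c$,

$$\varphi_{\rm I}\ge s+L^2(1-y_0)^2+4L\|z-\hat c\|^2.$$

The strategy $(0,0,\hat c)$ with its true response has cost zero. It is thus the unique optimal strategy, and $y_0^{\rm I}=1$ at every optimum. Since $g(0,0,\hat c)=0$, part (a) shows that $x=0$ is the only equilibrium profile in both games. Finally, when $s=0$ and $y_0=1$, the inequality $y_0\ge\eta_0$ forces every $y_{il}$ to vanish. □

### 3.2 Spurious equilibria

Call a remedial equilibrium of $G(d,h,k)$ *spurious* if

$$|y_0^{\rm I}-1|<1/m,\qquad y_0^{\rm II}=\bar y_0(x)=0. \tag{9}$$

At such a point the leaders forecast nearly opposite ends of the range of follower 0. By (6) and Lemma 1, leader I's actual cost is at least $L^2$, although cost zero was available to it.

Given a relaxed model, consider the slice

$$\Pi=\{\,p:\ ((1,p,0),\,0,\,y)\in Z^{\rm I}\text{ for some }y\text{ with }y_0=1\,\}. \tag{10}$$

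It contains every $p^b$, because $f=0$ there. The next result shows that this one slice produces spurious equilibria at other rival strategies, however $Z^{\rm I}$ depends on $x^{\rm II}$.

**Proposition 3** Let $a\in\{0,1\}^{d\times q}$, and suppose that $Q(a;1,\hat p)<-\delta$ for some $\hat p\in\Pi$. Then the model has a spurious equilibrium with $x^{\rm II}=a$. Moreover, for every $c\in X^{\rm II}$ sufficiently close to $a$, leader II answers every optimal response of leader I to $c$ by choosing $a$.

*Proof.* Let $c$ be so close to $a$ that $\|c-a\|_\infty\le1/12$ and $Q(c;1,\hat p)<-\delta$. Combine a point of $Z^{\rm I}$ that witnesses $\hat p\in\Pi$, with weight $1/4$, and the point of $\Gamma$ over $((0,0,4c/3),\,4c/3)$, with weight $3/4$. The result lies in $Z^{\rm I}$ and has

$$x^{\rm II}=z=c,\qquad (s,p)=\tfrac14(1,\hat p),\qquad y_0=1.$$

Its cost is $\frac14\big(C\,Q(c;1,\hat p)+1\big)<-1$.

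Problem (2) has an optimal solution by compactness. Take any such solution and put $t=1-y_0^{\rm I}$. Its cost is less than $-1$, so Lemma 1 gives

$$\tfrac34+s+(Lt+\tfrac12)^2+4L\|z-c\|^2<-C\,Q(c;s,p)\le\tfrac L4\min(s,f)\le\tfrac L4.$$

It follows that

$$Ls>3,\qquad Lf>3,\qquad \|z-c\|<\tfrac14,\qquad |t|<\frac{\sqrt L+1}{2L}<\frac1m.$$

Hence $\bar y_0=0$. Also $|z_{ij}-a_{ij}|<1/3$ for all $i,j$, so $g(x^{\rm I})=a$. By Proposition 2(a), leader II chooses $a$ and forecasts $y_0^{\rm II}=0$. Taking $c=a$ gives an equilibrium that satisfies (9). □

## 4 A lower bound for extended formulations

We now show that a small polyhedron containing all $p^b$ violates almost all the inequalities $Q(a;1,p)\ge-\delta$ when $k=1$.

### 4.1 An inequality for rectangles

Let $H$ denote Shannon entropy. We first treat one block.

**Lemma 4** Let $A\in\{0,1\}^q$ and $(J,\Sigma)\in\mathcal B$ be independent under a law $\pi$. Suppose that the event $E=\{A_J=\Sigma\}$ has positive probability, and put $\rho=\pi(E^c)/\pi(E)$. Then, under $\pi(\cdot\mid E)$,

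$$H(A)+H(J)\le q+3+7h\rho.$$

*Proof.* If $\rho\ge1$, use $H(A)\le q$ and $H(J)\le h$. Otherwise $\pi(\cdot\mid E)\le2\pi$.

Let $T$ be the set of indices $j$ for which one value of $A_j$ has $\pi$-probability less than $1/8$. That value has conditional probability less than $1/4$, so the entropy of $A_j$ given $E$ is less than $5/6$. By subadditivity,

$$H(A)\le q-|T|/6.$$

For $j\notin T$ and either $\sigma$, we have $\pi(A_j=\sigma)\le7\pi(A_j\ne\sigma)$. By independence, $\pi(J\notin T\mid E)\le7\rho$. Revealing first whether $J\in T$, we obtain

$$H(J)\le1+\log\max(1,|T|)+7h\rho.$$

Add the two bounds and use $\log u\le2+u/6$ for $u\ge1$. □

Consider the following laws on pairs $(a,b)\in\{0,1\}^{d\times q}\times\mathcal B^d$:

- $\lambda$ is uniform on all pairs;
- $\mu_0$ is uniform on the pairs with no mismatch;
- $\mu_i$, for $1\le i\le d$, is uniform on the pairs whose only mismatch is block $i$.

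Under each of them, $a$ is uniform and the blocks $(a_i,b_i)$ are independent, where $a_i$ is the $i$th row of $a$. Put $\bar\mu=\frac1d\sum_{i=1}^d\mu_i$ and $\gamma=(32/q)^d$. A *rectangle* is the product of a set of matrices $a$ and a set of tuples $b$.

**Lemma 5** Every rectangle $R$ satisfies

$$\mu_0(R)\le7h\,\bar\mu(R)+\sqrt{\gamma\,\lambda(R)}. \tag{11}$$

*Proof.* We may assume that $\mu_0(R)>7h\bar\mu(R)$. Let $(A,B)$ have the law $\mu_0(\cdot\mid R)$, with rows $A_i$ and labels $B_i=(J_i,\Sigma_i)$.

The pair $(A,B)$ is uniform on $\mu_0(R)\,2^{dq}q^d$ points. Moreover, $H(A)+H(B)\le\log|R|$ and $|R|=\lambda(R)\,2^{dq}(2q)^d$. Therefore

$$\begin{aligned}
H(A\mid B)+H(B\mid A)&=2H(A,B)-H(A)-H(B)\\
&\ge\log\frac{\mu_0(R)^2}{\lambda(R)}+d(q+h-1).
\end{aligned} \tag{12}$$

For an upper bound, put $U_i=(B_1,\dots,B_{i-1},A_{i+1},\dots,A_d)$. Conditioning does not increase entropy, and $\Sigma_i$ is determined by $A$ and $J_i$. The chain rule thus gives

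$$\begin{aligned}
H(A\mid B)&=\sum_iH(A_i\mid A_{i+1},\dots,A_d,B)\le\sum_iH(A_i\mid U_i),\\
H(B\mid A)&=\sum_iH(J_i\mid B_1,\dots,B_{i-1},A)\le\sum_iH(J_i\mid U_i).
\end{aligned} \tag{13}$$

Fix $i$ and a value $u$ of $U_i$ with $\mu_0(R\mid u)>0$. Consider $\mu_0$ and $\mu_i$ before conditioning on $R$. Given $u$ and block $i$, the undetermined parts of $a$ and $b$ are $(a_1,\dots,a_{i-1})$ and $(b_{i+1},\dots,b_d)$. These parts are independent. Their laws do not depend on block $i$ and are the same under $\mu_0$ and $\mu_i$.

Since $R$ is a rectangle, its probability given $u$, $a_i=\alpha$, and $b_i=\beta$ therefore has the form $\psi(\alpha)\chi(\beta)$, with the same nonnegative functions $\psi,\chi$ for both laws. Let $\pi$ be the product law proportional to $\psi(\alpha)\chi(\beta)$. In the notation of Lemma 4, the law of $(A_i,B_i)$ given $U_i=u$ is $\pi(\cdot\mid E)$, and

$$\rho=\frac{\mu_i(R\mid u)}{\mu_0(R\mid u)}.$$

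The value $u$ occurs with probability $\mu_0(u)\mu_0(R\mid u)/\mu_0(R)$, and $\mu_0(u)=\mu_i(u)$. Hence the mean of $\rho$ is at most $\mu_i(R)/\mu_0(R)$. Lemma 4 and (13) now yield

$$H(A\mid B)+H(B\mid A)\le d(q+3)+7hd\,\frac{\bar\mu(R)}{\mu_0(R)}\le d(q+4).$$

Comparison with (12) gives $\mu_0(R)^2\le2^{d(5-h)}\lambda(R)=\gamma\lambda(R)$. □

### 4.2 The size bound

**Theorem 6** Let $k=1$, and let $\Pi$ be any polyhedron of size at most $r$ that contains every $p^b$. Let $\theta$ be the fraction of matrices $a\in\{0,1\}^{d\times q}$ for which $Q(a;1,p)\ge-\delta$ holds throughout $\Pi$. Then

$$\theta\le4(r+1)\,d^4\,(32/q)^d.$$

*Proof.* Define $M(a,b)=Q(a;1,p^b)+\delta$ if the inequality indexed by $a$ holds on $\Pi$, and $M(a,b)=0$ otherwise. By (7), all entries lie in $[0,d^2]$. In each nonzero row, the entries are $1+\delta$ where $w=0$ and $\delta$ where $w=1$.

We use the factorization argument of [18]. Represent $\Pi$ as an affine image of a polyhedron with $r$ inequalities, and choose a preimage of each $p^b$. By Farkas' lemma, an affine function that is nonnegative on this polyhedron agrees there with a nonnegative combination of the $r$ slacks and the constant 1. Evaluating at the chosen preimages expresses $M$ as a sum of $r+1$ nonnegative matrices of rank at most one.

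Consider the linear functional

$$\Lambda(V)=\mathbb E_{\mu_0}V-7h\,\mathbb E_{\bar\mu}V-\frac1{4d^2}\,\mathbb E_\lambda V.$$

Since $\sqrt{\gamma\lambda(R)}\le\lambda(R)/(4d^2)+d^2\gamma$, Lemma 5 shows that $\Lambda\le d^2\gamma$ on indicators of rectangles. The same bound holds for $uv^T$ whenever $u$ and $v$ have entries in $[0,1]$. Indeed, thresholding $u$ and $v$ at independent uniform levels expresses $uv^T$ as an average of such indicators.

Each summand of $M$ has entries at most $d^2$, so $\Lambda(M)\le(r+1)d^4\gamma$. On the other hand, $a$ is uniform under all three laws, so

$$\Lambda(M)\ge\theta\left(1+\delta-7h\delta-\tfrac14\right)\ge\theta/4.$$

The two estimates prove the theorem. □

**Corollary 7** The polytope $\operatorname{conv}\{p^b:b\in\mathcal B^d\}$ has $N=(2q)^d$ vertices, dimension at most $2d^2q^2$, and extension complexity at least $N/(4d^4\,64^d)-1$. In particular:

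(a) if $h=\lceil\log d\rceil$ and $d\to\infty$, its dimension is $O(\log^4N)$ and its extension complexity is $N^{1-O(1/\log\log N)}$;

(b) if $d$ is fixed and $h\to\infty$, its dimension is $O(N^{2/d})$ and its extension complexity is $\Theta(N)$.

*Proof.* The $p^b$ are distinct zero-one vectors with $2dq+2d(d-1)q^2$ coordinates. By (7), Theorem 6 applies with $\theta=1$. A polytope with $N$ vertices has size at most $N$. Both cases now follow from $\log N=d(h+1)$. □

## 5 The size of models without spurious equilibria

### 5.1 Polyhedral models

We can now prove the main result.

**Theorem 8** Consider any polyhedral relaxed model of $G(d,h,1)$ of size $r$. For all matrices $a\in\{0,1\}^{d\times q}$, apart from a fraction of at most

$$8\,d^4\,64^d\,(r+1)\,2^{-m}, \tag{14}$$

the model has a spurious equilibrium with $x^{\rm II}=a$.

In particular, let $h=\lceil\log d\rceil$. Then the game has $O(m^4)$ variables and constraints, and the least size $r^*$ of a polyhedral relaxed model without spurious equilibria satisfies

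$$2^{m-O(m/\log m)}\le r^*\le O(m^4\,2^m).$$

*Proof.* The slice (10) is obtained from $Z^{\rm I}$ by imposing equations and projecting, so its size is at most $r$. Theorem 6 and Proposition 3 give (14), because $(2q)^d=2^{m-1}$.

If there is no spurious equilibrium, then (14) is at least 1. For $h=\lceil\log d\rceil$, we have $q\le2d$ and $d=O(m/\log m)$, which gives the lower bound. The upper bound holds for the hull model, by Section 2 and Proposition 2(c). □

For these games, a model of size at most $2^{(1-\varepsilon)m}$ has a spurious equilibrium at all but a fraction $2^{-\varepsilon m+o(m)}$ of the binary strategies of leader II. These equilibria do not depend on tie-breaking. By Proposition 3, each such strategy is also restored by one round of best responses after a small perturbation.

For tailored models, one cannot conclude that *all* equilibria are spurious. Adding the single inequality (8) with $\hat c=0$ makes the true equilibrium a remedial one.

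The stronger conclusion does hold if the model is chosen before leader II's objective is known. Replace $g$ in (6) by a constant binary matrix $a$. The proof of Proposition 2 shows that the new game has the unique L/F Nash equilibrium $((0,0,a),a)$, and that every remedial equilibrium has $x^{\rm II}=a$. For all $a$ outside the fraction (14), the proof of Proposition 3 then shows that every remedial equilibrium is spurious.

The requirement that response sets be nonempty at every $x$ is essential. A restricted model with empty response sets could simply confine both leaders to the true equilibrium. Models with empty response sets, including the restricted model in [15, Example 4], lie outside both [15, Theorem 5] and Theorem 8.

### 5.2 Semidefinite models

Proposition 3 uses only convexity and compactness, so it also limits nonpolyhedral models. Say that a relaxed model has a *semidefinite description of order $r$* if $Z^{\rm I}$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

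The *psd rank* of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $U_a,V_b$ with $M(a,b)=\operatorname{tr}(U_aV_b)$. We use three known facts. Expectations below are uniform over $v\in\{0,1\}^d$, and $|v|$ is the sum of the coordinates. A *pseudo-density of degree $d$* is a function $D$ with $\mathbb ED=1$ and $\mathbb E[DP^2]\ge0$ for every polynomial $P$ of degree at most $d/2$.

(i) [7, 8] Suppose a set has a semidefinite description of order $r$. Then a matrix formed by evaluating affine functions that are nonnegative on the set at points of the set has psd rank at most $r+1$.

(ii) [14, Theorem 3.8] Let $F:\{0,1\}^d\to[0,1]$. Suppose $\mathbb E[DF]<-\varepsilon$ for a pseudo-density $D$ of degree $d$ and some $\varepsilon\in(0,1]$. For $q\ge2d$, the matrix $F(u_S)$, indexed by $u\in\{0,1\}^q$ and the $d$-element sets $S\subseteq\{1,\dots,q\}$, has psd rank at least

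$$\left(\frac{c_0\,\varepsilon q}{d^3\|D\|_\infty\log q}\right)^{d/4}\left(\frac{\varepsilon}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb EF},$$

where $c_0>0$ is an absolute constant.

(iii) [14, Theorem 5.3, based on work of Grigoriev] For odd $d\ge3$, there is a pseudo-density $D$ of degree $d$ with $\mathbb E[D(v)(|v|-d/2)^2]=0$ and $\|D\|_\infty\le d^{3/2}$.

**Theorem 9** Let $d$ be odd and sufficiently large, $k=(d-1)/2$, and $h=\lceil8\log d\rceil$, so that $G(d,h,k)$ has size polynomial in $m$. If a relaxed model of this game has no spurious equilibrium and has a semidefinite description of order $r$, then $r\ge2^{\Omega(m)}$.

*Proof.* By Proposition 3, every function $Q(a;1,\cdot)+\delta$ with $a$ binary is nonnegative on the slice (10). By (i), the matrix $Q(a;1,p^b)+\delta$ has psd rank at most $r+1$.

Restrict to matrices $a$ with identical rows, and to tuples $b$ with all $\sigma_i=0$ and $j_1<\dots<j_d$. By (7), the resulting submatrix is $d^2$ times the matrix in (ii) for

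$$F(v)=\frac{\frac12(|v|-d/2)^2-\frac18+\delta}{d^2}\in[0,1].$$

We have $\mathbb EF\ge1/(4d^2)$. Since $\delta\le1/14$, the pseudo-density in (iii) gives $\mathbb E[DF]<-1/(20d^2)$. Apply (ii) with $\varepsilon=1/(20d^2)$. Because $d^8\le q\le2d^8$, the first bracket is at least $d$ for large $d$. Thus $r+1\ge d^{\,d/4-O(1)}$, whereas $m=O(d\log d)$. □

In summary, excluding spurious equilibria from a relaxed polyhedral model can require essentially the full enumeration of the complementary pieces. Semidefinite models can also require size exponential in $m$, although we have not determined the best exponent for them.
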